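\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Remark,style=definition,numbered=no]{remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ut}{\mathsf{ut}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\cffa}{\textup{\textsc{Sb-P-CFFA}}}
\newcommand{\mwis}{\textup{\textsc{Sb-MWIS}}}
\newcommand{\gcffa}{\ensuremath{\G}-\cffa}
\newcommand{\gmwis}{\ensuremath{\G}-\mwis}

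\newcommand{\defproblem}[3]{%
  \par\medskip\noindent
  \fbox{\begin{minipage}{.97\textwidth}
  #1\\
  \textbf{Input:} #2\\
  \textbf{Question:} #3
  \end{minipage}}\par\medskip}

\title{Conflict-Free Fair Allocation with Bounded Bundles:\\
A Short Proof of the Reduction to One Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conflict-free fair allocation, jobs are the vertices of a graph, and $n$
agents must receive disjoint independent sets, each reaching a target utility.
We consider the version in which an agent receives at most $s$ jobs and some
jobs may stay unassigned. Bandopadhyay et al.\ [arXiv'24] showed that, on a
hereditary graph class, this problem is fixed-parameter tractable in $n+s$ if
and only if size-bounded maximum weight independent set is fixed-parameter
tractable in the size bound. Their proof combines color coding, a dynamic
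program over color sets, and a cited construction of perfect hash families.
We give a short self-contained proof that works for every graph class. It
writes the jobs in binary and guesses a few bit positions that tell the
assigned jobs apart. This adds a factor $2^{(ns)^2}$ and a polynomial to the
cost of the independent set algorithm. A second, independent argument lowers
the factor to $16^{ns}$, again from first principles, and to $4^{ns+o(ns)}$
if known universal sets are used. The factor in the original proof is
$(3e)^{ns+o(ns)}$.
\end{abstract}

\section{Introduction}

Dividing indivisible resources so that the worst-off participant does as well
as possible is a basic task in both scheduling and fair division. Deuermeyer
et al.~\cite{DFL82} studied it for jobs on identical machines. Often some
pairs of jobs cannot go to the same participant, for example because they
overlap in time. Chiarelli et al.~\cite{CKM} recorded such pairs as the edges
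of a \emph{conflict graph}, and examined how the classical complexity of the
problem depends on this graph.

This article starts from the work of Bandopadhyay et al.~\cite{BBG24} and its
earlier version by Gupta, Jain and Saurabh~\cite{GJS23}, which study the
problem within parameterized complexity. Recall that a problem is
\emph{fixed-parameter tractable} (\FPT) in a parameter $k$ if inputs of size
$N$ can be solved in time $h(k)\cdot N^{\Oh(1)}$ for a computable function
$h$; see~\cite{CFK15}. Their main algorithmic result characterizes the
hereditary graph classes on which allocation is \FPT{} in the number of agents
plus the bundle size. Our aim is a simpler proof of this result.

We first define the two problems involved, keeping the names used
in~\cite{BBG24}. We write $[n]=\{1,\dots,n\}$, and $w(S)=\sum_{x\in S}w(x)$
for a function $w$ and a set $S$.

\defproblem{\textsc{Size-Bounded Partial Conflict-Free Fair Allocation}
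(\cffa)}
{A graph $\HH$ on a set $\I$ of $m$ jobs, agents $a_1,\dots,a_n$ with
utilities $\ut_i\colon\I\to\mathbb{Z}_{\ge0}$, and positive integers $s$ and
$\eta$.}
{Are there pairwise disjoint sets $S_1,\dots,S_n\subseteq\I$ such that each
$S_i$ is independent in $\HH$, has at most $s$ jobs, and satisfies
$\ut_i(S_i)\ge\eta$?}

A set that meets the three conditions on $S_i$ is a \emph{feasible bundle} for
$a_i$. We denote an instance by $\J$ and its encoding length by $|\J|$, and we
assume $m,n\ge1$. With a single agent, the problem is the following one.

\defproblem{\textsc{Size-Bounded Maximum Weight Independent Set} (\mwis)}
{A graph $G$, weights $w\colon V(G)\to\mathbb{Z}_{\ge0}$, and positive
integers $k$ and $\rho$.}
{Does $G$ have an independent set $S$ with $|S|\le k$ and $w(S)\ge\rho$?}

For a family $\G$ of graphs, \gcffa{} and \gmwis{} are the restrictions to
inputs whose graph lies in $\G$. The next theorem is
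\cite[Theorem~3]{BBG24}, and also \cite[Theorem~1]{GJS23}, except that those
papers assume $\G$ to be hereditary.

\begin{restatable}{theorem}{equivalence}\label{thm:main}
For every family $\G$ of graphs, \gcffa{} is \FPT{} parameterized by $n+s$
if and only if \gmwis{} is \FPT{} parameterized by $k$.
\end{restatable}

The difficulty is to keep the bundles disjoint, since an algorithm for \mwis{}
sees only one agent at a time. The original proof colors the jobs at random
with $ns$ colors, following Alon, Yuster and Zwick~\cite{AYZ95}. It then runs a
dynamic program over sets of colors, and removes the randomness with the
perfect hash families of Naor, Schulman and Srinivasan~\cite{NSS95}.

Recent work on diverse solutions offers other routes, which can be adapted to
prove Theorem~\ref{thm:main}. Kumabe~\cite{Kum25} uses sunflowers to shrink an
implicit family of solutions. Baste, Robin and Voge~\cite{BRV26} branch on how
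each newly found set is shared among the partial solutions. Ashok et
al.~\cite{ACN26} build the sets greedily, and when this fails they branch on
an element to reserve, as in greedy localization~\cite{CFJK04,DFRS04}. The
last of these is the simplest alternative we know. All three need a subroutine
that returns a set, and they form later queries from earlier answers.

Our proof has no recursion and no table, and it never has to find a bundle.
It asks a list of yes/no questions that is fixed in advance. Write the jobs
in binary. The at most $ns$ jobs of a solution are told apart by fewer than
$ns$ bit positions. There are only $\lceil\log_2m\rceil$ positions in all, so
there are \emph{fewer than $2m$ sets of positions}, and we can try every one.
It then remains to guess which agent owns which bit pattern.

The fact about bit positions is Bondy's theorem~\cite{Bon72}, which also
underlies the fusion trees of Fredman and Willard~\cite{FW93}; we include its
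short proof. The plan of hashing the jobs and then distributing the hash
values comes from color coding. Our contribution is the observation that this
very crude hash already suffices, and that it can replace all three steps of
the original proof.

The short proof pays a factor $2^{(ns)^2}$ in the running time. This does not
matter for Theorem~\ref{thm:main}, but it is worse than the factor
$(3e)^{ns}(ns)^{\Oh(\log ns)}$ obtained in~\cite{BBG24}, and a factor
$2^{\Oh(ns)}$ is needed for the application in \cite[Theorem~4]{BBG24}. Our
second result recovers such a factor by a separate short argument.

\begin{restatable}{theorem}{singleexp}\label{thm:fast}
Let $\G$ be a family of graphs such that \gmwis{} has a deterministic
algorithm with running time $h(k)\cdot N^{\Oh(1)}$ on inputs of size $N$.
Then \gcffa{} has deterministic algorithms with running times
\begin{enumerate}
\item $16^{ns}\cdot h(s)\cdot|\J|^{\Oh(1)}$, and
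\item $4^{ns}(ns)^{\Oh(\log ns)}\cdot h(s)\cdot|\J|^{\Oh(1)}$.
\end{enumerate}
\end{restatable}

The proof of the first bound is self-contained. The second bound uses the
universal sets of~\cite{NSS95}, and it improves the base $3e>8.15$
of~\cite{BBG24} to $4$. Both come from keeping one partial allocation for each
member of a universal family. This is a bare form of the way Fomin et
al.~\cite{FLPS16} compute representative families from separating collections.
For packing problems whose sets are listed in the input, the base $4$ was
reached by Chen et al.~\cite{CLSZ07}, and smaller bases by Goyal et
al.~\cite{GMPZ15}. Here the feasible bundles are accessible only through the
algorithm for \gmwis.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\equivalence*

\begin{proof}
An instance of \gmwis{} is an instance of \gcffa{} with $n=1$ and $s=k$. This
gives the forward direction.

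For the converse, suppose that \gmwis{} can be solved in time
$h(k)\cdot N^{\Oh(1)}$. For $i\in[n]$ and $X\subseteq\I$, let $\Test(i,X)$ be
the question whether $X$ contains a feasible bundle for $a_i$. Let $w$ equal
$\ut_i$ on $X$ and $0$ elsewhere. Discarding the jobs outside $X$ from an
independent set does not change its $w$-weight. So $\Test(i,X)$ is the
instance of \gmwis{} with graph $\HH$, weights $w$, $k=s$ and $\rho=\eta$, and
we can answer it in time $h(s)\cdot|\J|^{\Oh(1)}$.

\medskip\noindent\textbf{Algorithm.}
Let $q=ns$. Name the jobs by distinct binary strings of length
$L=\lceil\log_2m\rceil$. For $D\subseteq[L]$, the \emph{pattern} of a job $x$
is its restriction $x|_D\in\{0,1\}^D$. Try every $D\subseteq[L]$ with $|D|<q$,
and every choice of pairwise disjoint sets $P_1,\dots,P_n\subseteq\{0,1\}^D$
of size at most $s$. Put
\[
  X_i=\{x\in\I : x|_D\in P_i\}.
\]
Accept if, for some choice, $\Test(i,X_i)$ is positive for all $i\in[n]$.

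\medskip\noindent\textbf{Correctness.}
The sets $X_i$ are pairwise disjoint, so the algorithm accepts only
yes-instances. Conversely, let $S_1,\dots,S_n$ be a solution and let $S$ be its
union, so that $1\le|S|\le q$. Start with $D=\emptyset$. While two jobs of $S$
have the same pattern, add to $D$ a position where they differ. The number of
distinct patterns on $S$ starts at $1$, grows at every step, and never exceeds
$q$. Hence we stop with $|D|<q$, and the jobs of $S$ then have distinct
patterns. The sets $P_i=\{x|_D : x\in S_i\}$ are therefore pairwise disjoint
and of size at most $s$. For this choice $S_i\subseteq X_i$ for all $i$, and
the algorithm accepts.

\medskip\noindent\textbf{Running time.}
There are at most $2^L<2m$ sets $D$. Each has at most $2^{q-1}$ patterns, so
there are at most $(2^{q-1}+1)^s\le2^{qs}$ choices for each $P_i$, and at most
$2^{q^2}$ for all of them together. The total time is
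$2^{(ns)^2}\cdot h(s)\cdot|\J|^{\Oh(1)}$.
\end{proof}

\begin{remark}
Nothing changes if \mwis{} is defined with strictly positive weights. For sets
of size at most $k$, the condition $w(S)\ge\rho$ is equivalent to
$w'(S)\ge(k+1)\rho$, where $w'(v)=(k+1)w(v)+1$.
\end{remark}

\section{Proof of Theorem~\ref{thm:fast}}\label{sec:fast}

\singleexp*

A family $\U$ of subsets of $\I$ is \emph{$r$-universal} if, for all disjoint
$A,B\subseteq\I$ with $|A|+|B|\le r$, some member of $\U$ contains $A$ and is
disjoint from $B$. The following construction is the powering construction of
Alon, Goldreich, H{\aa}stad and Peralta~\cite{AGHP92}.

\begin{lemma}\label{lem:universal}
For $1\le r\le m$, an $r$-universal family with at most $4^{r+1}m^2$ members
can be built in time $\Oh(4^rm^{\Oh(1)})$.
\end{lemma}

\begin{proof}
Identify $\I$ with $[m]$ and let $\ell=r+\lceil\log_2m\rceil$. Construct the
field $\FF$ with $2^\ell$ elements, finding an irreducible polynomial by trial
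division in time $4^\ell\ell^{\Oh(1)}$. For each $\alpha\in\FF$ and each
$\FF_2$-linear map $\lambda\colon\FF\to\FF_2$, take the set
$\{x\in[m]:\lambda(\alpha^x)=1\}$. This lists $4^\ell\le4^{r+1}m^2$ sets within
the stated time.

Let $A,B$ be disjoint with $|A|+|B|\le r$. The polynomials $\sum_{x\in Y}z^x$,
for nonempty $Y\subseteq A\cup B$, are nonzero and have degree at most $m$.
Together they have at most $(2^r-1)m<|\FF|$ roots, so some $\alpha\in\FF$ is a
root of none of them. This says that the powers $\alpha^x$, $x\in A\cup B$, are
linearly independent over $\FF_2$. Hence some $\lambda$ has
$\lambda(\alpha^x)=1$ for all $x\in A$ and $\lambda(\alpha^x)=0$ for all
$x\in B$.
\end{proof}

A smaller family is known. We use it only for the second bound.

\begin{proposition}[\cite{NSS95}; see also {\cite[Chapter~5]{CFK15}}]
\label{prop:nss}
For $m\ge2$ and $1\le r\le m$, an $r$-universal family with
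$\Oh(2^rr^{\Oh(\log r)}\log m)$ members can be built deterministically in time
$\Oh(2^rr^{\Oh(\log r)}m\log m)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We use the questions $\Test(i,X)$ of Section~\ref{sec:main}. If $\Test(i,X)$ is
positive, then $m$ more tests find a feasible bundle inside $X$. Indeed, go
through the jobs of $X$ once, deleting each job whose deletion keeps the test
positive. The final set contains a feasible bundle $F$. It equals $F$, because
any other job would have been deleted in its turn.

\medskip\noindent\textbf{Algorithm.}
Let $r=\min\{ns,m\}$ and let $\U$ be $r$-universal. Start with
$\T_0=\{\emptyset\}$. For $i=1,\dots,n$, build a family $\T_i$ by doing the
following for each $X\in\U$. Look for a set $P\in\T_{i-1}$ such that
$P\subseteq X$ and $\Test(i,X\setminus P)$ is positive. If there is one, take
the first such $P$, find a feasible bundle $F\subseteq X\setminus P$ for
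$a_i$, and add $P\cup F$ to $\T_i$. Accept if $\T_n\ne\emptyset$.

\medskip\noindent\textbf{Correctness.}
Every member of $\T_i$ is a disjoint union of feasible bundles, one for each
of $a_1,\dots,a_i$. So it has at most $is$ jobs, and the algorithm accepts only
yes-instances.

Conversely, fix a solution $S_1,\dots,S_n$ and put
$R_i=S_{i+1}\cup\dots\cup S_n$. We show by induction that some member of $\T_i$
is disjoint from $R_i$; for $i=n$ this gives $\T_n\neq\emptyset$. The case
$i=0$ is clear. Suppose that $P\in\T_{i-1}$ is disjoint from
$R_{i-1}=S_i\cup R_i$. The sets $P\cup S_i$ and $R_i$ are disjoint and have at
most $r$ jobs in total, so some $X\in\U$ contains $P\cup S_i$ and is disjoint
from $R_i$. Since $P\subseteq X$ and $S_i\subseteq X\setminus P$, the search
for this $X$ succeeds, possibly with another member of $\T_{i-1}$. The set it
adds to $\T_i$ lies inside $X$, and is therefore disjoint from $R_i$.

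\medskip\noindent\textbf{Running time.}
Each $\T_i$ has at most $|\U|$ members, so the algorithm makes at most
$n|\U|(|\U|+m)$ tests. Once $\U$ is built, it runs in time
$|\U|^2\cdot h(s)\cdot|\J|^{\Oh(1)}$. Lemma~\ref{lem:universal} gives the first
bound. Proposition~\ref{prop:nss} gives the second, the case $m=1$ being
trivial.
\end{proof}

\section{Conclusion}

The reduction from $n$ agents to one needs only the fact that $q$ binary
strings are told apart by fewer than $q$ positions. Both of our algorithms use
the graph and the utilities only through the question whether a set of jobs
contains a feasible bundle for a given agent. They therefore apply to any
notion of feasibility under which bundles have at most $s$ jobs and this
question is \FPT{} in $s$.

We leave open whether a deterministic algorithm that asks only such questions
can achieve a base smaller than $4$ in Theorem~\ref{thm:fast}.

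\begin{thebibliography}{99}

\bibitem{AGHP92}
N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta.
Simple constructions of almost $k$-wise independent random variables.
\emph{Random Structures \& Algorithms}, 3(3):289--304, 1992.

\bibitem{AYZ95}
N.~Alon, R.~Yuster, and U.~Zwick.
Color-coding.
\emph{Journal of the ACM}, 42(4):844--856, 1995.

\bibitem{ACN26}
P.~Ashok, S.~Chatterjee, S.~Nandi, S.~Saurabh, and P.~Tiwari.
From one solution to many: An oracle-based FPT framework for diverse solutions
under generalized diversity measures.
arXiv:2608.13033, 2026.

\bibitem{BBG24}
S.~Bandopadhyay, A.~Banik, S.~Gupta, P.~Jain, A.~Sahu, S.~Saurabh, and P.~Tale.
Conflict and fairness in resource allocation.
arXiv:2403.04265, 2024.

\bibitem{BRV26}
J.~Baste, C.~Robin, and M.-E. Voge.
On the diversity problems parameterized by the size of the solutions.
arXiv:2607.23188, 2026.

\bibitem{Bon72}
J.~A. Bondy.
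Induced subsets.
\emph{Journal of Combinatorial Theory, Series B}, 12:201--202, 1972.

\bibitem{CFJK04}
J.~Chen, D.~K. Friesen, W.~Jia, and I.~A. Kanj.
Using nondeterminism to design efficient deterministic algorithms.
\emph{Algorithmica}, 40(2):83--97, 2004.

\bibitem{CLSZ07}
J.~Chen, S.~Lu, S.-H. Sze, and F.~Zhang.
Improved algorithms for path, matching, and packing problems.
In \emph{SODA}, 2007.

\bibitem{CKM}
N.~Chiarelli, M.~Krnc, M.~Milani\v{c}, U.~Pferschy, N.~Piva\v{c}, and
J.~Schauer.
Fair allocation of indivisible items with conflict graphs.
arXiv:2003.11313, 2020.

\bibitem{CFK15}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}.
Springer, 2015.

\bibitem{DFRS04}
F.~Dehne, M.~Fellows, F.~Rosamond, and P.~Shaw.
Greedy localization, iterative compression, and modeled crown reductions: New
FPT techniques, an improved algorithm for set splitting, and a novel $2k$
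kernelization for vertex cover.
In \emph{IWPEC}, 2004.

\bibitem{DFL82}
B.~L. Deuermeyer, D.~K. Friesen, and M.~A. Langston.
Scheduling to maximize the minimum processor finish time in a multiprocessor
system.
\emph{SIAM Journal on Algebraic Discrete Methods}, 3(2):190--196, 1982.

\bibitem{FLPS16}
F.~V. Fomin, D.~Lokshtanov, F.~Panolan, and S.~Saurabh.
Efficient computation of representative families with applications in
parameterized and exact algorithms.
\emph{Journal of the ACM}, 63(4), 2016.

\bibitem{FW93}
M.~L. Fredman and D.~E. Willard.
Surpassing the information theoretic bound with fusion trees.
\emph{Journal of Computer and System Sciences}, 47(3):424--436, 1993.

\bibitem{GMPZ15}
P.~Goyal, N.~Misra, F.~Panolan, and M.~Zehavi.
Deterministic algorithms for matching and packing problems based on
representative sets.
\emph{SIAM Journal on Discrete Mathematics}, 29(4):1815--1836, 2015.

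\bibitem{GJS23}
S.~Gupta, P.~Jain, and S.~Saurabh.
How to assign volunteers to tasks compatibly? A graph theoretic and
parameterized approach.
arXiv:2309.04995, 2023.

\bibitem{Kum25}
S.~Kumabe.
Max-distance sparsification for diversification and clustering.
In \emph{ESA}, 2025. arXiv:2411.02845.

\bibitem{NSS95}
M.~Naor, L.~J. Schulman, and A.~Srinivasan.
Splitters and near-optimal derandomization.
In \emph{FOCS}, pages 182--191, 1995.

\end{thebibliography}

\end{document}
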